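# How Fast Does Thompson Sampling Learn Its Prior? Sharp Identification Rates in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperPrior GP Thompson sampling (HP-GP-TS) optimizes an unknown function while maintaining a posterior over candidate Gaussian process (GP) priors. Its regret has been bounded, but its ability to find the correct prior has only been measured in experiments. We determine the rate at which it does so. For Matérn candidates of smoothness $\nu>1$ on $[0,1]^d$, the probability of selecting a wrong prior after $T$ rounds is $\exp(-\Theta((\log T)^{d/(2\nu+d)}))$. The best design of $T$ queries achieves the same expression with $T$ in place of $\log T$. We also show that every no-regret algorithm identifies the prior, and that HP-GP-TS does so as slowly as its regret allows. The error is polynomially small when $\nu<1$, whereas for RBF lengthscales it is at least $\exp(-O((\log\log T)^{d+1}))$.

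## 1 Introduction

GP bandit algorithms usually choose their kernel from the data they collect while optimizing. These data cluster around the maximizer, and it is unclear how much they reveal about the kernel. This matters whenever the fitted model is interpreted or reused.

Sandberg and Haghir Chehreghani (2025) bound the regret of HP-GP-TS, which samples first a prior and then a function from their posteriors. They also report confusion matrices between the true and the selected prior. In their kernel experiment, the algorithm nearly matches the regret of an oracle while selecting the true kernel in only about 63% of the rounds. We ask: **does this confusion vanish, and how fast?**

Table 1 summarizes earlier work. It either changes the queries to help estimation or proves regret bounds that bypass identification. To our knowledge, no identification rate was known for the data collected by an unmodified GP bandit algorithm.

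**Table 1.** Guarantees on identifying the prior. The last three rows concern Matérn candidates of common smoothness $\nu>1$, with $\theta=d/(2\nu+d)$.

| Work | Queries | Identification |
|---|---|---|
| Ha et al. (2023) | Added random queries | Consistency of a modified estimator |
| Hvarfner et al. (2023) | SCoreBO | Empirical |
| Sandberg and Haghir Chehreghani (2025) | HP-GP-TS | Empirical |
| Wang (2026) | GP-UCB with maximum likelihood | Not needed for no-regret |
| **This work** | Any, with average regret $r\ge 1/T$ | Error $\le C\exp(-c(\log\frac1r)^\theta)$ |
| **This work** | HP-GP-TS | Error $\exp(-\Theta((\log T)^\theta))$ |
| **This work** | Best possible | Error $\exp(-\Theta(T^\theta))$ |

Our contributions are the following.

- We prove that low regret forces identification of the prior, for every algorithm.
- We prove a matching lower bound for HP-GP-TS and locate a change of regime at $\nu=1$.
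- For $\nu>\max(2,d/2)$, we find the rate on a typical run. A wrong prior then has weight $\exp(-\Theta((\log T)^{d/(2\nu)}))$.
- We show that $O(\sqrt T)$ additional regret suffices for an error of $\exp(-\Omega(T^{\theta/2}))$.

## 2 Background and problem statement

**Problem statement.** Let $Q=[0,1]^d$, with maximum norm $\|\cdot\|$ and Euclidean norm $|\cdot|$. The arm set $\mathcal X\subseteq Q$ is compact, contains the vertices of $Q$, and is within distance $1/T$ of every point of $Q$. Thus $\mathcal X$ can be a fine grid or $Q$ itself.

The finite set $P$ consists of at least two distinct centred, isotropic GP priors of unit variance. Each is Matérn with smoothness $\nu_p$ and lengthscale $\ell_p$, or RBF, in which case $\nu_p=\infty$. Put $\nu_{\min}=\min_p\nu_p$ and $\theta(\nu)=d/(2\nu+d)$.

The true prior $p^*$ is drawn from a hyperprior $P_1$ of full support, and $f\sim\mathcal{GP}(0,k_{p^*})$. In round $t$ the agent picks $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The regret is $R(T)=\sum_{t\le T}(f(x^*)-f(x_t))$, where $x^*$ maximizes $f$ on $\mathcal X$. Ties are broken by a fixed measurable rule.

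Let $H_t$ be the history before round $t$ and $P_t$ the posterior of $p^*$ given $H_t$. We write $\mathbb P_p,\mathbb E_p$ for conditioning on $p^*=p$. For any algorithm, let $(\tilde p,\tilde f)$ be a fresh draw from the posterior of $(p^*,f)$ given $H_{T+1}$. The *confusion matrix* is
$$\mathsf C_T(p,q)=\mathbb P(p^*=p,\ \tilde p=q)=\mathbb E[P_{T+1}(p)P_{T+1}(q)].$$
It is symmetric. Its off-diagonal sum is between one and two times the smallest error probability of any estimator of $p^*$. This follows from $1-\max_p w_p\le1-\sum_pw_p^2\le2(1-\max_pw_p)$ for probability vectors $w$.

Throughout, $L=\log T$ and $T$ is sufficiently large. Positive constants $c,C$ may change between lines and depend only on $P,P_1,d,\sigma$.

**Gaussian processes.** Let $\mu_{t,p}$, $k_{t,p}$ and $\sigma^2_{t,p}$ be the posterior mean, kernel and variance under $p$. Let $\|\cdot\|_p$ be the norm of its reproducing kernel Hilbert space (RKHS). For any linear combination $\lambda$ of point evaluations,
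$$\operatorname{Var}_p(\lambda f\mid H_t)=\sup_{g\neq0}\frac{(\lambda g)^2}{\|g\|_{t,p}^2},\qquad \|g\|_{t,p}^2:=\|g\|_p^2+\sigma^{-2}\sum_{s<t}g(x_s)^2.\tag{1}$$
The Matérn spectral density is
$$\hat k_p(\omega)=c_{\nu_p,d}\,\ell_p^{-2\nu_p}\big(2\nu_p/\ell_p^2+|\omega|^2\big)^{-\nu_p-d/2},\tag{2}$$
so the Matérn RKHS is the Sobolev space $H^{\nu_p+d/2}$.

Write $p\preceq q$ if $\hat k_p/\hat k_q$ is bounded. In that case $\|g\|_q\le C\|g\|_p$, and (1) gives $\sigma_{t,p}\le C\sigma_{t,q}$. Any two priors in $P$ are comparable.

**Information gain.** For a list of points, let $K_p$ be its Gram matrix divided by $\sigma^2$, and define
$$\Gamma_p=\log\det(I+K_p),\qquad D_p(u)=\operatorname{tr}\big[uK_p(I+uK_p)^{-1}\big],\qquad \Lambda=\max_{p,q}(\Gamma_q-\Gamma_p)+\max_pD_p(1).$$
Here $\Gamma_p/2$ is the information gain and $D_p$ is the effective dimension. They satisfy $\Gamma_p=\int_0^1D_p(u)\,du/u$. We write $\Lambda_t$ for the value of $\Lambda$ on $x_1,\dots,x_{t-1}$, with $\Lambda_1=0$.

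## 3 Algorithms

**HyperPrior Thompson sampling.** HP-GP-TS is the EGP-TS algorithm of Lu et al. (2023) and an instance of MixTS (Hong et al., 2022). In round $t$ it performs three steps.

1. Draw $p_t\sim P_t$ and $\tilde f_t\sim\mathcal{GP}(\mu_{t,p_t},k_{t,p_t})$.
2. Query the maximizer $x_t$ of $\tilde f_t$ on $\mathcal X$.
3. Update all posteriors by Bayes' rule.

Given $H_t$, the triples $(p^*,f,x^*)$ and $(p_t,\tilde f_t,x_t)$ are independent and identically distributed. In particular, $\mathsf C_T$ is the joint law of $p^*$ and $p_{T+1}$.

**Adding design rounds.** For comparison, we also consider replacing the last $n$ queries by a fixed, evenly spread list of arms.

## 4 Identification analysis

This section states the results and outlines the arguments. Full proofs are in Appendix B.

### 4.1 Analysis of no-regret algorithms

Suppose a small region has received few queries. The posterior then allows a narrow peak there, and this possibility contributes to the Bayesian regret. Low regret therefore forces queries everywhere, down to a certain resolution. The size of the fluctuations of $f$ at that resolution reveals the kernel.

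**Theorem 4.1.** *Let $p\ne q$ with $\nu_q\le\nu_p$ and $\nu_q<\infty$. If an algorithm satisfies $\mathbb E_qR(T)\le rT$ for some $r\in[1/T,1]$, then*
$$\mathsf C_T(p,q)\le C\exp\big(-c\,(\log(1/r))^{\theta(\nu_q)}\big).$$
*If moreover $\nu_q<1$, then $\mathsf C_T(p,q)\le Cr^c$.*

### 4.2 Analysis of HP-GP-TS

The converse requires showing that HP-GP-TS learns no more than it is forced to. The total information gain is too crude for this purpose, since repeating a single arm already contributes order $\log T$. That contribution is shared by all priors, however, and it cancels in $\Lambda_t$.

The next lemma shows that $\Lambda_t$ controls both the hyperposterior and the disagreement between posterior means.

**Lemma 4.2.** *Fix any algorithm, $t$, $p$ and $\delta\in(0,1)$. With $\mathbb P_p$-probability at least $1-\delta$, every $q\succeq p$ satisfies*
$$\log\frac1{P_t(q)}+\|\mu_{t,p}-\mu_{t,q}\|_{t,q}^2\le C\Big(\Lambda_t+\log\frac e\delta\Big).$$

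While $\Lambda_t$ is small, the priors agree about $f$, so their samples all send queries close to $x^*$. Such queries mostly measure a Taylor polynomial of $f$ at $x^*$, which keeps $\Lambda_t$ small. An induction over this cycle gives the main result.

**Theorem 4.3.** *HP-GP-TS satisfies the following for all $p\neq q$.*

*(a) If $1<\nu_{\min}<\infty$ and $\theta=\theta(\nu_{\min})$, then*
$$\mathsf C_T(p,q)\ge\exp\big(-C(\log T)^{\theta}\big).$$
*If in addition $\min(\nu_p,\nu_q)=\nu_{\min}$, then*
$$\mathsf C_T(p,q)\le\exp\big(-c(\log T)^{\theta}\big).$$

*(b) If $\min(\nu_p,\nu_q)<1$, then $\mathsf C_T(p,q)\le T^{-c}$.*

*(c) If all priors are RBF, then $\mathsf C_T(p,q)\ge\exp\big(-C(\log\log T)^{d+1}\big)$.*

Suppose all candidates have the same smoothness $\nu\in(1,\infty)$. Then the best estimator of $p^*$ from the data of HP-GP-TS has error $\exp(-\Theta((\log T)^{\theta(\nu)}))$. The expected hyperposterior entropy has the same order, by Fano's inequality and $-\log w\ge1-w$. Both decay more slowly than every power of $T$.

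The lower bound in (a) uses rare runs in which $f$ rises steeply towards a vertex. Identification is also slow on typical runs, though with a different exponent.

**Theorem 4.4.** *Let $\mathcal X=Q$, $p\ne q$, and $\nu=\nu_q=\nu_{\min}$ with $\max(2,d/2)<\nu<\infty$. For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $T$, HP-GP-TS satisfies*
$$c_\delta(\log T)^{d/(2\nu)}\le\log\frac1{P_{T+1}(q)}\le C_\delta(\log T)^{d/(2\nu)}$$
*with $\mathbb P_p$-probability at least $1-\delta$.*

### 4.3 Comparison to designed queries

**Proposition 4.5.** *Let $p\ne q$, $1<\nu_q=\nu_{\min}<\infty$ and $\theta=\theta(\nu_q)$. For each $n\le T$ there is a list of at most $n$ arms such that any algorithm querying the whole list has $\mathsf C_T(p,q)\le Ce^{-cn^\theta}$. Conversely, every algorithm has $\mathsf C_T(p,q)\ge e^{-CT^\theta}$.*

For identifying the prior, **$T$ rounds of HP-GP-TS are therefore worth $\Theta(\log T)$ designed observations**.

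A design round costs at most $2\mathbb E\|f\|_\infty$ in Bayesian regret. Taking $n=\lfloor\sqrt T\rfloor$ reduces the confusion to $\exp(-\Omega(T^{\theta/2}))$ at a cost of $O(\sqrt T)$. For $d=1$, this cost has the order of the known-prior regret lower bound of Scarlett (2018).

## 5 Relation to the experiments

We report no new experiments. The results agree qualitatively with two observations of Sandberg and Haghir Chehreghani (2025): smooth kernels remain confused despite low regret, and an algorithm that seeks information about the prior reaches lower hyperposterior entropy.

For example, consider Matérn-5/2 against RBF on an interval. The confusion of HP-GP-TS is $\exp(-\Theta((\log T)^{1/6}))$, whereas $\exp(-\Theta(T^{1/6}))$ is attainable. The priors of their lengthscale experiment fall under Theorem 4.3(c). Our bounds are asymptotic and do not cover their linear, periodic or rational quadratic candidates.

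## 6 Conclusion

An algorithm cannot optimize a Matérn function without learning its prior. For differentiable priors, HP-GP-TS learns it at the slowest rate compatible with polynomially decaying average regret, and a small design budget improves this rate greatly. We leave open the case $\nu=1$, an upper bound for pairs of RBF priors, and the exact exponent for pairs that are both smoother than a third candidate.

## References

- Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities.* Oxford University Press.
- Bubeck, Munos and Stoltz (2009). Pure exploration in multi-armed bandits problems. ALT.
- Dupont and Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Gloter and Hoffmann (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.*
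- Ha et al. (2023). Provably efficient Bayesian optimization with unknown Gaussian process hyperparameter estimation. arXiv:2306.06844.
- Hong et al. (2022). Thompson sampling with a mixture prior. AISTATS.
- Hvarfner et al. (2023). Self-correcting Bayesian optimization through Bayesian active learning. NeurIPS.
- Istas and Lang (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré.*
- Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS.
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Lu et al. (2023). Surrogate modeling for Bayesian optimization beyond a single Gaussian process. *IEEE TPAMI.*
- Russo and Van Roy (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Sandberg and Haghir Chehreghani (2025). Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226.
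- Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. ICML.
- Srinivas et al. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory.*
- Takeno and Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Wang (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Wendland (2004). *Scattered Data Approximation.* Cambridge University Press.
- Zhang (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *JASA.*

## A Extended discussion of related work

The closest theoretical work is Wang (2026). It proves that GP-UCB with fitted Matérn parameters is no-regret and drives the posterior variance to zero uniformly. It also shows that learning $f$ need not give proportional information about the covariance, and it uses sufficient covariance information as a condition for fast regret. We quantify how much information about the prior low regret forces, and how much Thompson sampling collects.

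For fixed designs and $d\le3$, Zhang (2004) shows that only one combination of the Matérn variance and lengthscale can be estimated consistently. With unit variance, that combination separates our candidates. The statistic in Lemma B.1 is a quadratic variation in the tradition of Istas and Lang (1997). The exponent in Proposition 4.5 agrees with the fixed-design rate of Gloter and Hoffmann (2007) for noisy fractional Brownian motion. We handle adaptive query locations by a norming-set argument (Wendland, 2004).

Lemma B.2 is a Bayesian counterpart of the forced exploration of Lai and Robbins (1985). Bubeck et al. (2009) established a related tension between regret and identifying the best *arm*.

Localizing the information gain near $x^*$ follows Iwazaki (2025), and Wang (2026) has a local bound similar to Lemma B.3(ii). Takeno and Iwazaki (2026) show that GP-TS with a known prior makes polylogarithmically many clearly suboptimal queries. Lemma B.4 is a multiscale estimate of that kind for an unknown prior, with the exact power of $\log T$ needed here.

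## B Proofs

We use Dudley's entropy bound and Gaussian concentration (Boucheron et al., 2013). The latter is used in the following form: if a continuous seminorm satisfies $F(g)\le\kappa\|g\|_p$, then $F(f)-\mathbb E_pF(f)$ is $\kappa$-sub-Gaussian under $\mathbb P_p$.

For finite $\nu$, let $\bar\nu=\lceil\nu+d/2\rceil$ and let $\Pi$ be the polynomials of degree less than $\bar\nu$. For a cube $B$, set
$$\operatorname{osc}_B(g)=\inf_{\pi\in\Pi}\sup_B|g-\pi|.$$

### B.1 No-regret algorithms

Fix $p,q$ as in Theorem 4.1. Write $\nu=\nu_q$ and $H=H_{T+1}$. Cubes in this subsection are open subsets of $Q$.

Split a cube $B$ of side $h$ into $m_1^d$ *blocks* $B'$ of side $\rho=h/m_1$. Split each block into $m_2^d$ equal *cells* $B''$. We call $B$ *covered* if each of its cells has received at least $\lceil\rho^{-2\nu}\rceil$ queries.

Since $\Pi$ is finite-dimensional, we can fix $m_2$ so that each $\pi\in\Pi$ varies on a cell by at most $\frac12\sup_{B'}|\pi|$. The next lemma fixes $m_1$.

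**Lemma B.1.** *There are constants $m_1,h_0$ such that, for every algorithm and every deterministic family $\mathcal F$ of $n$ disjoint cubes with sides at most $h_0$,*
$$\mathbb P(p^*=q,\ \tilde p=p,\ \text{all cubes of }\mathcal F\text{ are covered})\le Ce^{-cn}.$$

*Proof.* The constants in this proof do not depend on $m_1$.

*Step 1: draws from different priors are far apart.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ orthogonal to $\Pi$. For $B=x_B+h(0,1)^d$, set
$$Z_B(g)=h^{-\nu}\int\psi(u)\,g(x_B+hu)\,du,\qquad Z=(Z_B)_{B\in\mathcal F}.$$
For $w\in\{p,q\}$, as $h\to0$,
$$\operatorname{Var}_wZ_B(f)=\int|\hat\psi(\xi)|^2h^{-2\nu-d}\hat k_w(\xi/h)\,d\xi\ \longrightarrow\ v_w:=\Big(\lim_{|\omega|\to\infty}|\omega|^{2\nu+d}\hat k_w(\omega)\Big)\int\frac{|\hat\psi(\xi)|^2}{|\xi|^{2\nu+d}}\,d\xi.$$
Dominated convergence applies because $\hat\psi(\xi)=O(|\xi|^{\bar\nu})$ at zero and $\bar\nu>\nu$.

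By (2), $v_q>0$. If $\nu_p>\nu$ then $v_p=0$, and otherwise $v_p/v_q=(\ell_q/\ell_p)^{2\nu}\ne1$. Hence $\Delta=|\sqrt{v_p}-\sqrt{v_q}|>0$. Choose $h_0$ so that every standard deviation is within $\Delta/6$ of its limit.

We have $|Z_B(g)|\le Ch^{-\nu}\operatorname{osc}_B(g)$, so Lemma B.5(ii) gives $|Z(g)|\le C\|g\|_w$. By Gaussian concentration, $|Z(f)|$ is within $\Delta\sqrt n/3$ of $\sqrt{nv_w}$, except with $\mathbb P_w$-probability $Ce^{-cn}$. The pair $(\tilde p,\tilde f)$ has the same law as $(p^*,f)$. Therefore, outside an event of probability $Ce^{-cn}$,
$$p^*=q,\ \tilde p=p\quad\Longrightarrow\quad|Z(f-\tilde f)|\ge\Delta\sqrt n/3.\tag{3}$$

*Step 2: posterior draws are close on covered cubes.* Suppose all cubes are covered. Let $\bar g_{B''}$ and $\bar y_{B''}$ be the averages of $g(x_t)$ and $y_t$ over the first $\lceil\rho^{-2\nu}\rceil$ queries in $B''$.

By the choice of $m_2$, every $\pi\in\Pi$ satisfies $\sup_{B'}|\pi|\le2\max_{B''\subset B'}|\bar\pi_{B''}|$, wherever the queries lie. Applying this to a best approximation of $g$ gives
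$$\sup_{B'}|g|\le3\operatorname{osc}_{B'}(g)+2\max_{B''\subset B'}|\bar g_{B''}|.$$
By Cauchy–Schwarz, $Z_B(g)^2\le Ch^{-2\nu}m_1^{-d}\sum_{B'\subset B}\sup_{B'}g^2$. Hence
$$|Z(g)|^2\le Cm_1^{-2\nu-d}\Big(\sum_{B'}\rho^{-2\nu}\operatorname{osc}_{B'}(g)^2+\sum_{B''}\rho^{-2\nu}\bar g_{B''}^2\Big),\tag{4}$$
where $\rho$ is the side of the relevant block.

Generate the noise by attaching an independent sequence to each cell. The differences $\bar y_{B''}-\bar f_{B''}$ then coincide with independent centred Gaussians of variance at most $\sigma^2\rho^{2\nu}$. Apply a chi-square tail bound and Lemma B.5(ii). Outside an event of probability $Ce^{-n}$, if $p^*\in\{p,q\}$ and all cubes are covered, then
$$\sum_{B'}\rho^{-2\nu}\operatorname{osc}_{B'}(f)^2+\sum_{B''}\rho^{-2\nu}(\bar y_{B''}-\bar f_{B''})^2\le Cnm_1^d.$$
The same holds for $(H,\tilde p,\tilde f)$, which has the law of $(H,p^*,f)$. Taking $g=f-\tilde f$ in (4) gives $|Z(f-\tilde f)|^2\le Cm_1^{-2\nu}n$. For large $m_1$, this contradicts the conclusion of (3). ∎

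Let $\mu=\mu_{T+1,q}$, let $\hat x$ maximize $\mu$ on $\mathcal X$, and set $V=\mathbb E_q[f(x^*)-f(\hat x)\mid H]\ge0$. Since $\mathbb E_q[f(x_t)\mid H]=\mu(x_t)\le\mu(\hat x)$, we have $\mathbb E_qV\le r$.

**Lemma B.2.** *If a cube $B$ of side $h\ge C/T$ is not covered, there is $x\in B\cap\mathcal X$ such that $s^2=\operatorname{Var}_q(f(x)-f(\hat x)\mid H)$ satisfies*
$$s\ge ch^\nu,\qquad V\ge cs\exp\big(-(\mu(\hat x)-\mu(x))^2/s^2\big).$$

*Proof.* Some cell has at most $\rho^{-2\nu}$ queries. It contains two disjoint balls of radius $ch$ centred at arms. One of them, centred at $x$, excludes $\hat x$.

Let $g$ be a rescaled smooth bump supported in that ball, with $0\le g\le g(x)=1$. Sobolev scaling gives $\|g\|_q^2\le Ch^{-2\nu}$. Also $\sum_tg(x_t)^2\le\rho^{-2\nu}\le Ch^{-2\nu}$. Thus (1) gives $s\ge ch^\nu$.

Put $u=(\mu(\hat x)-\mu(x))/s\ge0$. Then
$$V\ge\mathbb E_q[(f(x)-f(\hat x))_+\mid H]\ge s\,\mathbb P(\mathcal N(0,1)\ge1+u)\ge cse^{-u^2}.\qquad∎$$

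We combine the two lemmas as follows. Let $E\in\sigma(H)$, and let $\mathcal F_1,\mathcal F_2,\dots$ be families as in Lemma B.1. Suppose that on $E\cap\{V<\sqrt r\}$ at least one family is entirely covered. Markov's inequality for $V$ and Lemma B.1 then give
$$\mathbb P(p^*=q,\ \tilde p=p,\ E)\le\sqrt r+C\sum_ie^{-c|\mathcal F_i|}.\tag{5}$$

**Proof of Theorem 4.1.** By enlarging $C$, we may assume that $r$ is small.

*First claim.* Let $k=\lfloor(c_0\log(1/r))^{1/(2\nu+d)}\rfloor$, and split $Q$ into $k^d$ equal cubes. Let $E=\{\|\mu\|_\infty\le k^{d/2}\}$. Jensen's inequality gives $\mathbb E_qe^{c\|\mu\|_\infty^2}\le\mathbb E_qe^{c\|f\|_\infty^2}\le C$, so $\mathbb P_q(E^c)\le Ce^{-ck^d}$.

On $E$, if some cube is not covered, Lemma B.2 gives
$$V\ge ck^{-\nu}\exp(-Ck^{2\nu+d})\ge\sqrt r,$$
provided $c_0$ is small. By (5), $\mathsf C_T(p,q)\le\sqrt r+Ce^{-ck^d}$, which proves the claim.

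*Second claim.* Let $\nu<1$ and $J=\lfloor c_0\log(1/r)\rfloor$. Define
$$\Omega(g)=\max_{1\le j\le J}\ 2^{j\nu}\sup_{\|x-x'\|\le2^{1-j}}|g(x)-g(x')|.$$
Here $\mathbb E_q(f(x)-f(x'))^2\le C\|x-x'\|^{2\nu}$, so $\Omega(g)\le C\|g\|_q$. Dudley's bound and concentration give $\mathbb E_q\Omega(f)\le C\sqrt J$. By Jensen's inequality and concentration, $\mathbb E_qe^{\sqrt J\,\Omega(\mu)}\le e^{CJ}$. Hence $E=\{\Omega(\mu)\le C\sqrt J\}$ satisfies $\mathbb P_q(E^c)\le e^{-J}$ for a suitable $C$.

For each $z\in2^{-J}\mathbb Z^d\cap Q$ and $1\le j\le J$, choose a cube of side $2^{-j-1}$ inside
$$\{x\in Q:\ 2^{-j-1}<\|x-z\|<2^{-j}\}.$$
Split it into $k^d$ cubes of side $h_j=2^{-j-1}/k$, where $k\geq 1/h_0$ is now a constant. This gives a family $\mathcal F_z$ of $Jk^d$ disjoint cubes. Choose $k$ so large that $(2^J+1)^de^{-cJk^d}\le e^{-J}$.

Let $z$ be a grid point nearest to $\hat x$. On $E$, every point $x$ of a cube of $\mathcal F_z$ at level $j$ has $\mu(\hat x)-\mu(x)\le C\sqrt J\,h_j^\nu$. If one of these cubes is not covered, Lemma B.2 gives $V\ge ch_J^\nu e^{-CJ}\ge\sqrt r$ for small $c_0$. By (5), $\mathsf C_T(p,q)\le\sqrt r+Ce^{-J}\le Cr^c$.

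In both cases, $r\ge1/T$ ensures the side condition of Lemma B.2. ∎

### B.2 HP-GP-TS

**Proof of Lemma 4.2.** We drop the index $t$ from the posterior means. Let
$$J_p(g)=\sigma^{-2}\sum_{s<t}(y_s-g(x_s))^2+\|g\|_p^2.$$
Its minimizer is $\mu_p$. Up to a term independent of $p$, the marginal likelihood satisfies $-2\log\mathcal L_p=\Gamma_p+J_p(\mu_p)$.

Since $J_q$ is quadratic, $J_q(\mu_p)-J_q(\mu_q)=\|\mu_p-\mu_q\|_{t,q}^2$. Since $p\preceq q$, we also have $J_q(\mu_p)\le J_p(\mu_p)+C\|\mu_p\|_p^2$. Therefore, for every history,
$$\|\mu_p-\mu_q\|_{t,q}^2+2\log\frac{\mathcal L_p}{\mathcal L_q}\le\Gamma_q-\Gamma_p+C\|\mu_p\|_p^2.\tag{6}$$

Under $\mathbb P_p$ we can write $\mu_p=\sum_{s<t}\xi_sv_s$. Here the innovations $\xi_s$ are conditionally standard Gaussian, and
$$v_s=\frac{k_{s,p}(\cdot,x_s)}{\sqrt{\sigma^2+\sigma_{s,p}^2(x_s)}}$$
is predictable. The RKHS operator $U=\sum_{s<t}v_s\otimes v_s$ represents the kernel $k_p-k_{t,p}$. Its nonzero eigenvalues are those of $K_p(I+K_p)^{-1}$, so $\|U\|_{\mathrm{op}}\le1$ and $\operatorname{tr}U=D_p(1)$.

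The self-normalized inequality for such sums in a separable Hilbert space (Abbasi-Yadkori, 2012, Chapter 3) states that, with probability at least $1-\delta/2$,
$$\langle\mu_p,(I+U)^{-1}\mu_p\rangle_p\le\log\det(I+U)+2\log(2/\delta).$$
It follows that $\|\mu_p\|_p^2\le2D_p(1)+4\log(2/\delta)$.

Finally, $\mathbb P(p^*=p,\ P_t(p)<u)\le u$ for every $u>0$. So $P_t(p)\ge\delta P_1(p)/2$ with $\mathbb P_p$-probability at least $1-\delta/2$. On that event, Bayes' rule gives $\mathcal L_p/\mathcal L_q\ge c\delta/P_t(q)$. Substituting both bounds in (6) proves the lemma. ∎

For the next two lemmas, fix $b\in\{1,2\}$ and a finite $\nu$ with $b<\nu\le\nu_{\min}$. Set $\theta=\theta(\nu)$ and fix $b<a<a'<\min(\nu,b+1)$.

**Lemma B.3.** *Let $z,x_1,\dots,x_n\in Q$ and $S=\sum_i\|x_i-z\|^{2a}$. For every $p$ and $0<u\le1$:*

*(i) $D_p(u)\le C(1+(uS)^\theta)$.*

*(ii) $\Gamma_p\le C(1+\log n+S^\theta)$.*

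*(iii) $\Lambda\le\Phi(S):=C(1+S^\theta)$. If all priors are RBF, one may take $\Phi(S)=C\log^{d+1}(e+S)$.*

*Proof.* View $f(x)$ as a vector in $L^2(\mathbb P_p)$. By the Eckart–Young theorem, every finite-dimensional subspace $W$ satisfies
$$D_p(u)\le\dim W+u\sigma^{-2}\sum_i\operatorname{dist}(f(x_i),W)^2.\tag{7}$$
The remainder of the degree-$b$ Taylor expansion of $f$ at $z$ has variance at most $C\|x-z\|^{2a'}$. Indeed, $|e^{iv}-\sum_{j\le b}(iv)^j/j!|\le C|v|^{a'}$ and $\int|\omega|^{2a'}\hat k_p<\infty$.

(i) Let $\lambda\ge1$. There are $O(1+\log\lambda)$ integers $j\ge0$ with $2^{-j(a'-a)}>\lambda^{-\nu}$. For each of them, cover the shell $2^{-j-1}<\|x-z\|\le2^{-j}$ by at most $C(1+\lambda2^{-j(1-a/\nu)})^d$ cubes of side $2^{-ja/\nu}/\lambda$. Since $a<\nu$, the total number of cubes is at most $C\lambda^d$.

Let $W$ be spanned by the Taylor coefficients at $z$ and by the coefficients of the polynomials of Lemma B.5(i) on these cubes. Using those polynomials on the shells and the Taylor expansion elsewhere gives
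$$\operatorname{dist}(f(x),W)^2\le C\lambda^{-2\nu}\|x-z\|^{2a}\qquad(x\in Q).$$
By (7), $D_p(u)\le C(\lambda^d+uS\lambda^{-2\nu})$. Take $\lambda=\max(1,(uS)^{1/(2\nu+d)})$.

(ii) Integrate $D_p(u)/u$, using $D_p(u)\le un/\sigma^2$ for $u\le1/n$ and (i) for $u>1/n$.

(iii) Write $K_p^0$ and $R_p$ for the covariance matrices, divided by $\sigma^2$, of the Taylor polynomial and its remainder at the points $x_i$. Then
$$K_p\le2K_p^0+2R_p,\qquad K_p^0\le2K_p+2R_p,\qquad \operatorname{tr}R_p\le CS,$$
where matrix inequalities are in the semidefinite order. The spectral densities are positive, so the Taylor coefficients have a nondegenerate covariance under each prior. By stationarity it does not depend on $z$. Hence $K_q^0\le CK_p^0$ for all $p,q$, and so $K_q\le C_1(K_p+R_p+R_q)$ with $C_1\ge1$.

For $u_0=1/(C_1(1+S))$, this gives $\log\det(I+u_0K_q)\le\Gamma_p+C$. Consequently,
$$\Gamma_q-\Gamma_p\le C+\int_{u_0}^1D_q(u)\,\frac{du}u\le C(1+S^\theta).$$

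For an RBF prior and $m\ge3$, the remainder of the Taylor expansion of degree $m-1$ has variance at most
$$\frac1{(m!)^2}\int(\omega\cdot(x-z))^{2m}\hat k_p(\omega)\,d\omega\le\frac{(C\|x-z\|^2)^m}{m!}\le Ce^{-m}\|x-z\|^{2a}.$$
Taking $m=3+\lceil\log(1+S)\rceil$ in (7) gives $D_p(u)\le C\log^d(e+S)$. The same integral gives the second form of $\Phi$. ∎

Define
$$G_M=\{f(x^*)-f(x)\ge M\|x-x^*\|^b\ \ \forall x\in\mathcal X\},\qquad d_t=\|x_t-x^*\|,\qquad S'=\sum_{t\le T}d_t^{2a}\,\mathbf 1\{\Lambda_t\le L\}.$$
If $\Lambda_s\le L$ for all $s<t$, then Lemma B.3(iii) with $z=x^*$ gives $\Lambda_t\le\Phi(S')$. By induction on $t$,
$$\Phi(S')\le L\quad\Longrightarrow\quad\Lambda_{T+1}\le\Phi(S').\tag{8}$$

**Lemma B.4.** *Let $0<M\le\sqrt L$, and let $E\in\sigma(H_2)$ have $\mathbb P(E)\ge1/T$. Under HP-GP-TS,*
$$\mathbb E[S'\,\mathbf 1_{G_M}\mid E]\le C(L/M^2)^{1/(1-\theta)}.$$

*Proof.* Choose $q_0$ with $p\preceq q_0$ for all $p$, and write $\sigma_t=\sigma_{t,q_0}$.

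*Step 1: a common confidence band.* Given $H_t$ and $p^*=p$, the field $(f-\mu_{t,p})/\sigma_{t,p}$ is Gaussian with unit variance. Taking $g=k_p(\cdot,x)$ in (1) shows that $\sigma_{t,p}^2(x)\ge c/T$. The canonical metric of the field is therefore at most $C\sqrt T\|x-x'\|$. By Dudley's bound and concentration, its absolute supremum is at most $C\sqrt L$ with probability at least $1-T^{-3}$.

Next apply Lemma 4.2 with $\delta=T^{-3}$, and use $|g(x)|\le\sigma_t(x)\|g\|_{t,q_0}$ from (1). With probability at least $1-2T^{-3}$,
$$\Lambda_t\le L\quad\Longrightarrow\quad|f-\mu_{t,q_0}|\le C\sqrt L\,\sigma_t\ \text{ on }Q.$$
The same holds for $\tilde f_t$, because $(H_t,\tilde f_t)$ has the law of $(H_t,f)$. On both events, if $G_M$ holds and $\Lambda_t\le L$, then
$$Md_t^b\le f(x^*)-f(x_t)\le(f-\tilde f_t)(x^*)+(\tilde f_t-f)(x_t)\le C_2\sqrt L\max\{\sigma_t(x^*),\sigma_t(x_t)\},$$
where we take $C_2\ge1$. Set $\varepsilon=M/(C_2\sqrt L)\le1$.

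*Step 2: symmetry.* For $t\ge2$, the event $E$ and the function $\sigma_t$ are determined by $H_t$, and $(x^*,x_t)$ is exchangeable given $H_t$. Hence
$$\mathbb E\big[d_t^{2a}\mathbf 1\{\sigma_t(x^*)\ge\varepsilon d_t^b\}\mid E\big]=\mathbb E\big[d_t^{2a}\mathbf 1\{\sigma_t(x_t)\ge\varepsilon d_t^b\}\mid E\big].$$
The first round and the failure events of Step 1 contribute at most $1+4/T$. Thus
$$\mathbb E[S'\mathbf 1_{G_M}\mid E]\le C+2\,\mathbb E[Y\mid E],\qquad Y:=\sum_{t\le T}d_t^{2a}\,\mathbf 1\{\sigma_t(x_t)\ge\varepsilon d_t^b\}.$$

*Step 3: a deterministic bound on $Y$.* Let $\mathcal T_j$ be the set of rounds counted in $Y$ with $2^{-j-1}<d_t\le2^{-j}$, and let $n_j=|\mathcal T_j|$.

Deleting the other observations only increases posterior variances. So $\sum_{t\in\mathcal T_j}\sigma_t^2(x_t)$ is at most a constant times $\Gamma_{q_0}$ evaluated on these points (Srinivas et al., 2012, Lemmas 5.3–5.4). When $n_j\ge1$, Lemma B.3(ii) and $n_j\le2^{2a(j+1)}Y$ give
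$$n_j\varepsilon^22^{-2b(j+1)}\le C(1+\log n_j+Y^\theta)\le C(1+j)(1+Y^\theta).$$
Since $a>b$,
$$Y\le\sum_{j\ge0}n_j2^{-2aj}\le C\varepsilon^{-2}(1+Y^\theta).$$
Hence $Y\le C\varepsilon^{-2/(1-\theta)}$. ∎

**Proof of Theorem 4.3.** Part (b) and the upper bound in (a) follow from Theorem 4.1 and Lemma B.6.

For the lower bounds, we first note that for any algorithm and any $N\ge1$,
$$\mathbb P_p(\Lambda_{T+1}\le CN)\ge e^{-CN}\ \ \forall p\quad\Longrightarrow\quad\mathsf C_T(p,q)\ge e^{-C'N}\ \ \forall p,q.\tag{9}$$
To see this, assume by symmetry that $p\preceq q$. Apply Lemma 4.2 with $\delta=e^{-CN}/2$ and use $\mathsf C_T(p,q)=P_1(p)\,\mathbb E_pP_{T+1}(q)$.

Take $b=1$. For $M\ge1$ and a large constant $C_3$, let
$$E=\{x_1=\mathbf 0,\ y_1\le-C_3M\},$$
where $\mathbf 0$ and $\mathbf 1$ denote the all-zeros and all-ones vertices.

*The probability of $E$.* Sample paths lie in $C^1(Q)$, and the support of a centred Gaussian measure contains its RKHS. The RKHS element $k_p(\cdot,-\mathbf 1)$ has strictly negative partial derivatives on $Q$. So $\tilde f_1$ has the same property with positive probability, and $\mathbb P(x_1=\mathbf 0)\ge c$.

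Under every prior, $y_1\sim\mathcal N(0,1+\sigma^2)$ given $x_1$. Hence $E$ is independent of $p^*$, and $\mathbb P(E)\ge e^{-CM^2}$.

*Growth on $E$.* Given $x_1=\mathbf 0$, $y_1$ and $p^*=p$, we have
$$f=\frac{y_1}{1+\sigma^2}\,k_p(\cdot,\mathbf 0)+f_0,$$
where $f_0$ is a $C^1$ process whose law does not depend on $y_1$. The kernel has strictly negative radial derivative away from zero, and $\sqrt d-|x|\ge\|x-\mathbf 1\|/(2\sqrt d)$ on $Q$. Therefore $k_p(x,\mathbf 0)-k_p(\mathbf 1,\mathbf 0)\ge c\|x-\mathbf 1\|$. On $E$, this gives
$$f(\mathbf 1)-f(x)\ge\big(cC_3M-\operatorname{Lip}(f_0)\big)\|x-\mathbf 1\|.$$
For large $C_3$ we obtain $\mathbb P_p(G_M\mid E)\ge3/4$.

For the choices of $M$ below, $M\le\sqrt L$ and $\mathbb P(E)\ge1/T$. Lemma B.4, the independence of $E$ and $p^*$, and Markov's inequality then yield
$$\mathbb P_p\big(S'\le C(L/M^2)^{1/(1-\theta)}\big)\ge\tfrac12\mathbb P(E).\tag{10}$$

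For (a), take $\nu=\nu_{\min}$ and $M^2=N=L^\theta$. On the event in (10), $S'\le CL$, so $\Phi(S')\le CN\le L$. Now apply (8) and (9).

For (c), take $\nu=2$, $M=1$ and $N=(\log L)^{d+1}$. On the event in (10), $S'\le CL^{1+d/4}$, so the RBF form of $\Phi$ gives $\Phi(S')\le CN\le L$. Again apply (8) and (9). ∎

**Proof of Theorem 4.4.** Take $b=2$ and $N=L^{d/(2\nu)}$, so that $N=o(L)$.

*Upper bound.* By Lemma B.7 there is $M=M_\delta\in(0,1]$ with $\mathbb P_p(G_M)\ge1-\delta/5$. Apply Lemma B.4 without conditioning, followed by Markov's inequality. With $\mathbb P_p$-probability at least $1-2\delta/5$, we get $S'\le C_\delta L^{1/(1-\theta)}$. Since $\theta/(1-\theta)=d/(2\nu)$, (8) gives $\Lambda_{T+1}\le C_\delta N$.

Now use Lemma 4.2, together with Markov's inequality and $\mathbb E_p\|\mu_{T+1,p}\|_\infty\le\mathbb E_p\|f\|_\infty$. They give an event $E\in\sigma(H_{T+1})$ with $\mathbb P_p(E)\ge1-4\delta/5$ on which
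$$\log\frac1{P_{T+1}(q)}+\|\mu_{T+1,p}-\mu_{T+1,q}\|_{T+1,q}^2\le C_\delta N,\qquad\|\mu_{T+1,p}\|_\infty\le C_\delta.$$

*Lower bound.* Use the notation of Section B.1, with $r=T^{-c}$ from Lemma B.6. Split $Q$ into $k^d$ equal cubes, where $k=\lfloor(c_\delta L)^{1/(2\nu)}\rfloor$.

Suppose that $E$ holds and some cube is not covered. Take $x$ and $s$ from Lemma B.2. By (1), $\mu(\hat x)-\mu(x)\le2C_\delta+s\sqrt{C_\delta N}$. Hence
$$V\ge ck^{-\nu}\exp(-C_\delta k^{2\nu}-C_\delta N)\ge\sqrt r$$
for small $c_\delta$ and large $T$. By (5),
$$P_1(p)\,\mathbb E_p[P_{T+1}(q)\mathbf 1_E]=\mathbb P(p^*=q,\ \tilde p=p,\ E)\le\sqrt r+Ce^{-ck^d}\le Ce^{-c_\delta'N}.$$
Markov's inequality, with failure probability $\delta/5$, completes the proof. ∎

**Proof of Proposition 4.5.** Write $\nu=\nu_q$. Covering all $k^d$ equal subcubes of $Q$ takes at most $Ck^{2\nu+d}$ queries. Take $k=\lfloor(n/C)^{1/(2\nu+d)}\rfloor$; every cell then contains an arm. Lemma B.1 gives the upper bound when $k\ge1/h_0$, and otherwise that bound is trivial.

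For the converse, $S\le T$ for every design. So $\Lambda_{T+1}\le CT^\theta$ by Lemma B.3(iii) with $b=1$, and (9) applies. ∎

### B.3 Auxiliary lemmas

**Lemma B.5.** *Let $\nu\le\nu_p$ be finite and positive.*

*(i) For every cube $B\subset\mathbb R^d$ of side $h\le1$, there is a random $\pi_B\in\Pi$, with coefficients jointly Gaussian with $f$, such that $\mathbb E_p\sup_B|f-\pi_B|^2\le Ch^{2\nu}$.*

*(ii) For $n$ disjoint cubes $B_i\subseteq Q$ with sides $h_i$, let $F(g)^2=\sum_ih_i^{-2\nu}\operatorname{osc}_{B_i}(g)^2$. Then $F(g)\le C\|g\|_p$ and $\mathbb P_p(F(f)^2>Cn)\le e^{-n}$.*

*Proof.* (i) Use the spectral representation of $f$. For $|\omega|\le1/h$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $\bar\nu-1$ at the centre of $B$. For $|\omega|>1/h$, replace it by zero. This defines $\pi_B$.

Let $R=f-\pi_B$ and $\alpha=\min(\nu,1)/2$. Since $\hat k_p(\omega)\le C|\omega|^{-2\nu-d}$ and $\alpha<\nu<\bar\nu$,
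$$\int\min(|h\omega|^{2\bar\nu},|h\omega|^{2\alpha})\,\hat k_p(\omega)\,d\omega\le Ch^{2\nu}.$$
For $x,x'\in B$, it follows that
$$\mathbb E_pR(x)^2\le Ch^{2\nu},\qquad\mathbb E_p(R(x)-R(x'))^2\le Ch^{2\nu}(\|x-x'\|/h)^{2\alpha}.$$
Dudley's bound and concentration give (i).

(ii) The Bramble–Hilbert lemma for integer and fractional orders (Dupont and Scott, 1980), combined with Sobolev embedding, states that $\operatorname{osc}_Q(g)\le C|g|_{H^{\nu+d/2}(Q)}$. Here the right side is the top-order seminorm. By scaling,
$$\operatorname{osc}_{B_i}(g)\le Ch_i^\nu|g|_{H^{\nu+d/2}(B_i)}.$$
The squared seminorms over disjoint cubes sum to at most the squared seminorm over $Q$, which is at most $C\|g\|_p^2$. Finally, (i) gives $\mathbb E_pF(f)\le C\sqrt n$, and concentration gives the tail bound. ∎

**Lemma B.6.** *HP-GP-TS satisfies $\mathbb E_qR(T)\le T^{1-c}$ for every $q\in P$.*

*Proof.* A crude bound suffices, and we follow the approach of Russo and Van Roy (2014). With $\alpha=\min(\nu_{\min},1)/2$, the $\alpha$-Hölder norm of $f$ has Gaussian tails. Partition $Q$ into $k^d$ equal cubes, where $k=\lceil T^{1/(2d)}\rceil$.

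Let $n_{t,B}$ be the number of queries in $B$ before round $t$. Let $\bar y_{t,B}$ be their mean reward, or zero if there are none. Attach a noise sequence to each cube and take a union bound over cubes and sample sizes. With probability at least $1-T^{-2}$,
$$\sup_B|f-\bar y_{t,B}|\le C\sqrt L\,\big((n_{t,B}\vee1)^{-1/2}+k^{-\alpha}\big)\qquad\text{for all }B.$$
The same holds for $\tilde f_t$. Moreover, $\mathbb E[f(x^*)-f(x_t)]=\mathbb E[\tilde f_t(x_t)-f(x_t)]$. By Cauchy–Schwarz, the failure events contribute at most $C/T$ per round. Summing over rounds gives
$$\mathbb ER(T)\le C\sqrt L\big(\sqrt{Tk^d}+Tk^{-\alpha}\big).$$
Since $R(T)\ge0$, we have $\mathbb E_qR(T)\le\mathbb ER(T)/P_1(q)$. ∎

The last lemma is known for the kernels in Theorem 4.4 (Iwazaki, 2025; Takeno and Iwazaki, 2026). We include a standard perturbation argument that also handles boundary maxima.

**Lemma B.7.** *Let $\mathcal X=Q$. Almost surely there is $M>0$ such that $f(x^*)-f(x)\ge M\|x-x^*\|^2$ for all $x\in Q$.*

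*Proof.* Fix the prior. Let $\chi$ be a real Schwartz function with compactly supported Fourier transform and $\chi(0)=1$. Put $g(x)=x\,\chi(\eta x)$. The coordinates of $g$ lie in the RKHS, and for small $\eta>0$ we have $|g(x)-g(x')|\ge|x-x'|/2$ on $Q$.

We can therefore write $f=f_0+\langle\xi,g\rangle$, where $\xi$ is a nondegenerate Gaussian vector independent of $f_0$. The function $\Psi(\xi)=\max_Q(f_0+\langle\xi,g\rangle)$ is convex and Lipschitz, and $g(x^*)$ is a subgradient at $\xi$. By Alexandrov's theorem, $\Psi$ has a second-order expansion almost everywhere. So almost surely there is a finite $\kappa>0$ such that, for all $v\in\mathbb R^d$ and $x\in Q$,
$$f(x)+\langle v,g(x)\rangle\le\Psi(\xi+v)\le f(x^*)+\langle v,g(x^*)\rangle+\kappa|v|^2.$$
Taking $v=(g(x)-g(x^*))/(2\kappa)$ gives $f(x^*)-f(x)\ge|x-x^*|^2/(16\kappa)$. ∎
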